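\documentclass[12pt]{article}
\usepackage[margin=2.3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip,hyperref}
\usepackage[toc,page]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{TV}}
\newcommand{\cl}{\operatorname{clip}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Code}{\mathsf{Code}}
\newcommand{\Rm}{R^{\mathrm{match}}}

\begin{document}

\title{Mismatched Training Distributions Help Robust Learners If and Only If Public-Key Encryption Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
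An efficient learner can sometimes do much better when it is not trained on the test distribution. One-way functions are known to suffice for this effect, but the example that shows it is destroyed by changing the labels of an exponentially small fraction of the inputs. In this work, we ask when the effect survives a constant rate of noise in the labeling rule and in the training data. For efficiently generated tasks, we show that this happens if and only if (infinitely-often) public-key encryption exists. Without it, a mismatch saves a robust learner at most a constant factor in the number of examples. With it, an undetectable reweighting of the test distribution by one percent can turn a task on which efficient learners can only guess into one that is robustly learnable to any constant accuracy. We also show, with no assumption, that matched training is optimal up to a constant factor whenever the target is independent of the two distributions and the competing learner is robust.
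\end{abstract}

\section{Introduction}

The theory of supervised learning usually takes the training and test distributions to be equal. When the training data can be designed, this equality becomes a choice, and one would like to know whether it is the right one.

For particular learning methods it is not \cite{gonzalez,canatar}. P\'erez-Guijarro \cite{perez} showed that it can be wrong even for the best efficient learner: if one-way functions exist, some concept class can be learned for the uniform test distribution from an efficiently samplable training distribution, but not from uniform examples. The key of a pseudorandom function is written in the labels of $n$ out of $2^n$ inputs, and the learner is trained on those inputs. That work points out that the construction depends on a few exceptionally informative examples. It asks whether there are more natural constructions, and whether one-way functions are necessary. Medvedev et al.\ \cite{medvedev} develop a general framework for such gains and exhibit them for parities and juntas with random label noise.

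A gain that disappears when a few labels are wrong says little about imperfect data, and there is a classical reason to suspect that every large gain is of this kind. Inputs that are very rare at test time can be mislabeled at no cost, while on the other inputs the training distribution can be simulated from the test distribution by importance weighting \cite{shimodaira,bickel}. However, this argument needs the density ratio, which can be intractable even for samplable distributions. Efficient substitutes for the ratio are known to exist \cite{rttv,gopalan}, but finding them requires solving another learning problem.

In this work, we determine when a mismatch helps a learner that tolerates a constant rate of adversarial noise. The answer is exactly when public-key encryption exists, an assumption that cannot be derived from one-way functions by black-box methods \cite{ir}. This settles the robust form of the question about the minimal assumption. It also shows that rare examples can be dispensed with, and that any robust example, however natural, yields a public-key cryptosystem. The equivalence concerns average-case tasks whose input samplers are known to the learner, and both of its sides refer to infinitely many input lengths.

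The closest results come from cryptography. Pietrzak and Sj\"odin \cite{ps} obtain public-key encryption from a gap between two notions of weak pseudorandom function. Liu, Mazor and Pass \cite{lmp} characterize it by the hardness of learning when a sampler of \emph{labeled} examples is public. Here only unlabeled inputs can be sampled, so hardness alone already follows from one-way functions. Our proof borrows the competition between forecasters of Haitner et al.\ \cite{hnoss}, which gives importance weights of constant accuracy. Such weights do not suffice to simulate a training set of polynomial size. We bridge this gap with a version of the hard-core lemma \cite{impagliazzo,holenstein,mt}, which turns the computational error of the weights into statistical noise that the learner tolerates.

Section \ref{sec:def} describes the model. Section \ref{sec:main} contains the equivalence and the unconditional result, and Section \ref{sec:conc} lists some open questions. Two longer proofs are given in the appendices.

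\section{Notation and Definitions}\label{sec:def}

An algorithm is \emph{efficient} if it is uniform, randomized and runs in polynomial time. Every algorithm receives $1^n$. A \emph{sampler} is a circuit fed with uniform bits, and we use the same symbol for its output distribution. We write $\mu(F):=\E_{z\sim\mu}[F(z)]$, $\mu^S$ for $S$ independent draws from $\mu$, $\tv$ for total variation distance, and $\cl(t):=\min\{1,\max\{0,t\}\}$. A function is \emph{negligible on} an infinite set $I\subseteq\mathbb N$ if, for every constant $a$, it is at most $n^{-a}$ for all large $n\in I$. Coins of rational bias are simulated with exponentially small error, for which our estimates leave room.

A \emph{labeling rule} is a function $f$ with values in $[0,1]$. We denote by $D[f]$ the distribution of $(x,y)$, where $x\sim D$ and the bit $y$ equals $1$ with probability $f(x)$. As usual when learning is compared with cryptography \cite{bfkl}, the problem is drawn by an efficient procedure.

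\begin{definition}
A \emph{task} is an efficient algorithm $\G$ that outputs $(\theta,c)$, where $\theta=(D^T,D^E)$ consists of samplers for the training and test distributions, and the target $c$ is a Boolean circuit on their common domain. A \emph{learner} is an efficient algorithm $\A$ together with a sample size $S=S(n)\geq1$ that is polynomially bounded and computable in polynomial time. Its risk when trained on a distribution $\mu$ of labeled examples is
\begin{equation}
r_\A(\theta,c,\mu):=\PP_{x\sim D^E,\ \T\sim\mu^S,\ \A}\big(\A(\theta,x,\T)\neq c(x)\big).
\end{equation}
Its \emph{matched risk} is $\Rm_n(\A):=\E_{(\theta,c)\sim\G}\big[r_\A(\theta,c,D^E[c])\big]$.
\end{definition}

That is, a learner can generate inputs from both distributions, but it obtains labels only through its training set. The samplable example of \cite{perez} is a task in this sense, with fixed $\theta$ and a random key.

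We allow two standard imperfections. The labeling rule may differ from the target on a small part of the test distribution, and the training data may be contaminated.

\begin{definition}\label{def:robust}
Let $\mathcal N_\eta(\theta,c)$ be the set of distributions $\mu$ for which some labeling rule $f$ satisfies
\begin{equation}
\E_{x\sim D^E}|f(x)-c(x)|\leq\eta
\qquad\text{and}\qquad
\tv(\mu,D^T[f])\leq\eta .
\end{equation}
The \emph{robust risk} of $\A$ is $R^\eta_n(\A):=\E_{(\theta,c)\sim\G}\big[\sup_{\mu\in\mathcal N_\eta(\theta,c)}r_\A(\theta,c,\mu)\big]$.
\end{definition}

The noise may depend on $D^T$. This distinguishes our setting from learning with queries that are hidden from the noise, where one-way functions already give robust gains \cite{feldman}.

\begin{definition}
A \emph{scheme} consists of efficient algorithms that generate keys $(pk,sk)$, encrypt a bit $m$ as $\Enc_{pk}(m)$, and decrypt a ciphertext $e$ as $\Dec_{sk}(e)$. The \emph{advantage} of an algorithm $E$ is
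\[
\big|\PP(E(pk,\Enc_{pk}(0))=1)-\PP(E(pk,\Enc_{pk}(1))=1)\big|.
\]
The scheme is a \emph{public-key encryption on $I$} if the probability of a decryption error, and the advantage of every efficient algorithm, are negligible on $I$. \emph{Infinitely-often public-key encryption} exists if this holds for some scheme and some infinite $I$.
\end{definition}

We may assume that keys and ciphertexts have fixed lengths, and that $\Dec$ is deterministic, since its coins can be stored in $sk$.

Finally, we use two standard facts. First, there is a constant $\xi>0$ such that for every $k$ there is a code $\Code:\{0,1\}^k\to\{0,1\}^N$ with $N\leq k/\xi$ that can be encoded, and decoded from any $\xi N$ errors, in polynomial time \cite{justesen}. By padding, we take $N$ to be a power of two. Second, suppose that no function of $Z$ guesses $b\in\{0,1\}^N$ with probability above $q$, and that $r\in\{0,1\}^N$ is uniform and independent of $(Z,b)$. Then $(Z,r,\langle r,b\rangle\bmod 2)$ is within distance $\sqrt q$ of $(Z,r)$ followed by an independent uniform bit. This is the leftover hash lemma \cite{dors}.

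\section{Mismatched Distributions for Robust Learners}\label{sec:main}

Our main result says that a small robust gain and an extreme one require the same assumption.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[$(i)$]
\item Infinitely-often public-key encryption exists.

\item There are a task, a learner $\A$ of sample size $S$, constants $\eta,\delta\in(0,1)$ and an infinite set $I$ such that every learner $\B$ of sample size $O(S)$ satisfies
\[
\Rm_n(\B)\geq R_n^\eta(\A)+\delta\qquad\text{for all large }n\in I .
\]

\item There is an infinite set $I$ such that, for every constant $\gamma\in(0,1)$, some task has the following properties.
\begin{enumerate}[$(a)$]
\item For all $x$, $(1-\gamma)D^E(x)\leq D^T(x)\leq(1+\gamma)D^E(x)$. Moreover, efficient algorithms given $\theta$ distinguish $D^T$ from $D^E$ only with advantage negligible on $I$.
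\item For every constant $\epsilon\in(0,1)$ there are a learner $\A$ and a constant $\eta=\Omega(\gamma\epsilon)$ such that $R_n^\eta(\A)\leq\epsilon$ for all large $n\in I$.
\item For every learner $\B$, $|\Rm_n(\B)-\frac12|$ is negligible on $I$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Clearly $(iii)$ implies $(ii)$. Lemma \ref{lem:construct} shows that $(i)$ implies $(iii)$, and Lemmas \ref{lem:simulate} and \ref{lem:encrypt} together show that $(ii)$ implies $(i)$.

\begin{lemma}\label{lem:construct}
If there is a public-key encryption on $I$, then $(iii)$ holds with the same set $I$.
\end{lemma}

\begin{proof}
As in \cite{kv}, the target is built from decryption. Its labels must reveal secret keys, so we arrange the keys in levels to avoid assuming circular security.

Decreasing $\gamma$ by a factor of at most two, assume that it is a power of two. Generate independent keys $(pk_j,sk_j)$ for $j=1,\dots,n$, and let
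\[
w^{(j)}:=\Code(sk_1,\dots,sk_{j-1},0,\dots,0)\in\{0,1\}^N,
\]
where the messages are padded to a common length. To sample an input $x=(j,i,e)$, choose the level $j<n$ with probability $2^{-j}$, and $j=n$ otherwise. Then choose $i\in\{1,\dots,N\}$ uniformly, choose a bit $b$, and set $e=\Enc_{pk_j}(b)$. Under $D^E$ the bit $b$ is uniform, and under $D^T$ it is $0$ with probability $(1+\gamma)/2$. Both samplers use only the public keys. The target is
\begin{equation}
c(j,i,e):=\Dec_{sk_j}(e)\oplus w^{(j)}_i .
\end{equation}
The probability of each value of $b$ changes by a factor $1\pm\gamma$, and $b$ is encrypted. This gives $(a)$.

For $(b)$, let $k$ be the least integer with $2^{1-k}\leq\epsilon/2$, let $\eta:=\xi\gamma2^{-k}/16$, and let $n>k$. By Markov's inequality, with probability $1-o(1)$ along $I$, each of the $n$ key pairs has decryption error at most $\eta$ on both bits. Fix such keys, and let $\mu^*$ be the distribution of $(x,b\oplus w^{(j)}_i)$ under $D^T$. For $\mu\in\mathcal N_\eta(\theta,c)$ with labeling rule $f$, the bound $D^T\leq2D^E$ gives
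\[
\tv(\mu,\mu^*)\leq\tv(\mu,D^T[f])+\tv(D^T[f],D^T[c])+\tv(D^T[c],\mu^*)\leq4\eta .
\]
Define $m_i(\mu):=\E_{(x,y)\sim\mu}\big[(-1)^y\,\one\{x\text{ has level }k\text{ and index }i\}\big]$ and $m:=\gamma2^{-k}/N$. Then $m_i(\mu^*)=(-1)^{w^{(k)}_i}m$, and
\begin{equation}
\sum_{i=1}^N|m_i(\mu)-m_i(\mu^*)|\leq8\eta=\xi N\,\frac m2 .
\end{equation}
Hence at most $\xi N$ terms of this sum exceed $m/2$. With polynomially many examples, the learner estimates all the $m_i(\mu)$ to within $m/4$, except with probability $1/n$. The signs of the estimates give $w^{(k)}$ with at most $\xi N$ errors. The learner decodes $sk_1,\dots,sk_{k-1}$ and evaluates $c$ exactly on all levels below $k$. The other levels have test probability $2^{1-k}$, so $R_n^\eta(\A)\leq\epsilon/2+o(1)$ along $I$.

For $(c)$, consider the $S$ training examples of $\B$ together with the labeled test example. Replacing each label $c(x)$ by $b\oplus w^{(j)}_i$ changes the risk negligibly. Starting from this experiment, let $H_j$ be obtained by replacing all labels at levels above $j$ with independent uniform bits. Thus $H_n$ is the experiment itself, and the risk in $H_0$ is exactly $1/2$. Neither $H_j$ nor $H_{j-1}$ uses $sk_j$, because $w^{(1)},\dots,w^{(j)}$ do not depend on it. They differ only at level $j$, where the ciphertext and the label are distributed, respectively, as
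\[
\big(\Enc_{pk_j}(b),\,b\oplus w^{(j)}_i\big)
\qquad\text{and}\qquad
\big(\Enc_{pk_j}(b'),\,b\oplus w^{(j)}_i\big),
\]
with $b'$ an independent uniform bit. Change one example at a time. Placing a challenge key and ciphertext at a uniformly chosen one of these $n(S+1)$ steps gives a single efficient adversary. Its advantage is negligible on $I$, and therefore so is the difference between the risks in $H_n$ and $H_0$.
\end{proof}

The targets in this construction can be simple. In Regev's scheme \cite{regev}, decryption rounds a linear form modulo an integer of polynomial magnitude. Under the learning with errors assumption, they can therefore be taken to be finite automata of polynomial size.

For the converse, fix a task and consider the problem of guessing which distribution an input came from. Draw $(\theta,c)\sim\G$ and a uniform bit $b$. Draw $x\sim D^T$ if $b=1$, and $x\sim D^E$ if $b=0$. A \emph{forecaster} is an efficient algorithm $p$ that outputs a rational number $v=p(\theta,x)\in[0,1]$. A \emph{secret test} is an efficient algorithm that outputs a rational number $d(\theta,c,x,v)\in[-1,1]$, and a \emph{public test} is one that does not use $c$. Define
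\begin{equation}
L_n(p):=\E[(b-v)^2],\qquad \corr_n(d,p):=\E[(b-v)\,d(\theta,c,x,v)].
\end{equation}
For a public test $t$ and a rational $\lambda>0$, let $p'$ be the forecaster that computes $v$ and outputs $\cl(v+\lambda t(\theta,x,v))$. Clipping cannot increase the distance to $b$, so
\begin{equation}\label{eq:step}
L_n(p')\leq L_n(p)-2\lambda\corr_n(t,p)+\lambda^2 .
\end{equation}

The next lemma says that a forecaster that passes one particular secret test is enough to simulate a robust learner. It is essential that $\alpha$ is a constant, independent of both $S$ and $p$.

\begin{lemma}\label{lem:simulate}
For all $\eta,\delta\in(0,1)$ there are a rational $\alpha>0$ and an integer $K$ with the following property. For every task, learner $\A$ of sample size $S$, and forecaster $p$, there are a learner $\B_p$ of sample size $KS$ and a secret test $d_p$ such that, for all large $n$,
\begin{equation}
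\corr_n(d_p,p)\leq\alpha\quad\Longrightarrow\quad\Rm_n(\B_p)\leq R_n^\eta(\A)+\delta .
\end{equation}
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:simulate}.
\end{proof}

\begin{lemma}\label{lem:encrypt}
Fix a task, a constant $\alpha>0$ and an infinite set $I$. Suppose that for every forecaster $p$ there is a secret test $d$ with $\corr_n(d,p)>\alpha$ for all large $n\in I$. Then there is a public-key encryption on an infinite subset of $I$.
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:encrypt}.
\end{proof}

To finish the proof of Theorem \ref{thm:main}, assume $(ii)$ and apply Lemma \ref{lem:simulate} with $\eta$ and $\delta/2$. For every $p$, the learner $\B_p$ has sample size $O(S)$, so its matched risk exceeds $R_n^\eta(\A)+\delta/2$ for all large $n\in I$. Hence $\corr_n(d_p,p)>\alpha$ for all large $n\in I$, and Lemma \ref{lem:encrypt} gives $(i)$.

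In Lemma \ref{lem:construct}, the distributions are correlated with the target through the public keys. Our second result shows that some such correlation is unavoidable. It needs no assumption and holds at all large lengths.

\begin{theorem}\label{thm:independent}
Consider a task in which $\theta$ and $c$ are independent. For every learner $\A$ of sample size $S$ and all constants $\eta,\delta\in(0,1)$, there is a learner $\B$ of sample size $O(S)$ such that $\Rm_n(\B)\leq R_n^\eta(\A)+\delta$ for all large $n$.
\end{theorem}

\begin{proof}
Take $\alpha$ and $K$ from Lemma \ref{lem:simulate} for $\eta$ and $\delta/2$. A secret test can be made public by running $\G$ again and using the new target in place of $c$. This does not change its correlation, because $c$ is independent of $(\theta,b,x,v)$.

Let $p_0:=1/2$. Given $p_i$, obtain $p_{i+1}$ as in \eqref{eq:step}, with $\lambda=\alpha$ and with $t$ the public version of $d_{p_i}$. Do this $k:=\lceil\alpha^{-2}\rceil$ times. Since $k$ is constant, $p_0,\dots,p_k$ are efficient. Whenever $\corr_n(d_{p_i},p_i)>\alpha$, we have $L_n(p_{i+1})<L_n(p_i)-\alpha^2$. The loss starts at $1/4$ and is nonnegative, so for each $n$ some $i\leq k$ has $\corr_n(d_{p_i},p_i)\leq\alpha$. Thus, for all large $n$, one of $\B_{p_0},\dots,\B_{p_k}$ has matched risk at most $R_n^\eta(\A)+\delta/2$.

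By simulating $\G$, the learner $\B$ estimates these $k+1$ matched risks to within $1/n$, except with probability $1/n$. This uses no training examples. It then runs the candidate with the smallest estimate, which adds at most $3/n$ to the risk.
\end{proof}

In particular, Theorem \ref{thm:independent} applies whenever $D^T$ and $D^E$ are fixed, efficiently samplable sequences and the target is drawn efficiently from a class of circuits. No change of the class or of the training distribution, within this setting, makes the samplable example of \cite{perez} robust.

\section{Conclusions}\label{sec:conc}

We have shown that a robust learner can gain more than a constant factor from a mismatch precisely when infinitely-often public-key encryption exists. In that case the gain can be as large as possible, with a shift that is both small and undetectable. When the target is independent of the distributions, no such gain exists.

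Three questions remain open. First, our converse needs a constant noise rate, and we do not know what happens at rate $1/\mathrm{poly}(n)$. Second, it gives security only on an infinite set of lengths, even if the gain holds at every length. Both limitations are shared with \cite{hnoss}. Third, the proof uses both kinds of noise in Definition \ref{def:robust}, and we do not know whether tolerance to errors in the labeling rule alone is enough.

\begin{appendices}

\section{Proof of Lemma \ref{lem:simulate}}\label{app:simulate}

We begin with a constructive hard-core lemma for pairs of distributions. The underlying idea is that of \cite{impagliazzo,holenstein,mt}, and we prove the form that we need. It produces one test $F$ on single examples. If $F$ barely distinguishes $\nu$ from $\mu_0$, then a given computation on many examples treats $\nu$ like a slightly contaminated copy of $\mu_0$.

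\begin{lemma}\label{lem:hardcore}
There is an efficient algorithm whose input consists of $1^n$, samplers $\mu_0,\nu$ on $\{0,1\}^\ell$, and a randomized Boolean circuit $W$ on $S$ strings of length $\ell$, and whose output is a Boolean circuit $F$ on $\{0,1\}^\ell$ with the following property. With probability at least $1-1/n$, there is a distribution $\mu$ such that
\begin{equation}\label{eq:hardcore}
\tv(\mu,\mu_0)\leq\mu_0(F)-\nu(F)+\frac1n,
\qquad
\nu^S(W)\leq\mu^S(W)+\frac1n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda$ be the largest power of two not exceeding $1/(10Sn)$. The algorithm maintains a circuit for a function $h:\{0,1\}^\ell\to\lambda\mathbb Z$, initially zero. Put
\[
a_0:=\cl(1-h),\qquad a_1:=\cl(1+h),\qquad \sigma(\tau):=\mu_0(a_0\tau)-\nu(a_1\tau).
\]
Let $u_0:=\mu_0(1-a_0)$ and $u_1:=\nu(1-a_1)$, so that $\sigma(1)=u_1-u_0$.

Define a sampler $\omega$ that makes up to $1/\lambda$ attempts. In each attempt it draws $z\sim\nu$ and outputs it with probability $1-a_1(z)$. If all attempts fail, it outputs $0^\ell$. Define $\mu$ by drawing $z\sim\mu_0$, keeping it with probability $a_0(z)$, and otherwise replacing it with a draw from $\omega$. Then $\tv(\mu,\mu_0)\leq u_0$. For every Boolean function $\tau$,
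\[
\big|\nu((1-a_1)\tau)-u_1\omega(\tau)\big|\leq u_1(1-u_1)^{1/\lambda}\leq\lambda .
\]
Since $\mu(\tau)=\mu_0(a_0\tau)+u_0\omega(\tau)$, it follows that
\begin{align}
\nu(\tau)-\mu(\tau)
&=-\sigma(\tau)+\sigma(1)\omega(\tau)+\nu((1-a_1)\tau)-u_1\omega(\tau)\nonumber\\
&\leq|\sigma(\tau)|+|\sigma(1)|+\lambda .\label{eq:single}
\end{align}

A \emph{hybrid test} $\tau$ is drawn as follows. Choose $i\in\{1,\dots,S\}$ uniformly. Fix the inputs of $W$ before position $i$ to draws from $\nu$, those after position $i$ to draws from $\mu$, and the coins of $W$ to random values. The input at position $i$ remains free. By telescoping,
\begin{equation}\label{eq:hybrid}
\E_\tau[\nu(\tau)-\mu(\tau)]=\frac{\nu^S(W)-\mu^S(W)}S .
\end{equation}

In each round, the algorithm draws $M$ independent hybrid tests. It estimates $\sigma$ on each of them, on the constant function $1$, and on $F:=\one\{h>0\}$. If the estimate for one of these functions $\tau$ has absolute value at least $3\lambda$, it replaces $h$ by $h+s\lambda\tau$, where $s$ is the sign of that estimate. Otherwise it outputs $F$. It gives up after $\lambda^{-2}+1$ rounds, with an arbitrary output.

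By Hoeffding's inequality and a union bound, $M$ and the number of draws per estimate can be taken polynomial in $Sn$ so that the following holds with probability at least $1-1/n$. In every round, all estimates are accurate to within $\lambda$, and the average of $\nu(\tau)-\mu(\tau)$ over the $M$ hybrid tests is within $\lambda$ of \eqref{eq:hybrid}. Assume this event.

To see that the algorithm does not give up, let $\varphi(t):=\int_t^\infty\cl(1-y)\,dy$ and
\[
\Psi(h):=\mu_0(\varphi(h))+\nu(\varphi(-h)).
\]
Then $\Psi\geq0$ and $\Psi(0)=1$. The derivative $\varphi'(t)=-\cl(1-t)$ is $1$-Lipschitz, and every update has $s\sigma(\tau)\geq2\lambda$. Therefore
\[
\Psi(h+s\lambda\tau)\leq\Psi(h)-\lambda s\sigma(\tau)+\lambda^2\leq\Psi(h)-\lambda^2,
\]
so there are at most $\lambda^{-2}$ updates. Each update adds only polynomially many gates to $h$, because a hybrid test is a copy of $W$ with some inputs fixed, and $F$ reuses the value of $h$ already computed. Thus the algorithm is efficient.

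In the last round, $|\sigma|\leq4\lambda$ on all the functions examined. Equations \eqref{eq:single} and \eqref{eq:hybrid} give $\nu^S(W)-\mu^S(W)\leq10S\lambda\leq1/n$. Finally, $1-a_0$ vanishes where $F=0$, and $1-a_1$ vanishes where $F=1$. Hence $\mu_0(F)-\nu(F)=\sigma(F)+u_0$, and so $\tv(\mu,\mu_0)\leq u_0\leq\mu_0(F)-\nu(F)+4\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:simulate}]
Decreasing $\eta$ and $\delta$ only strengthens the claim, so assume that they are rational. Set
\[
\kappa:=\frac\eta4,\qquad\rho:=\frac{\kappa\eta}{16},\qquad\alpha:=\frac{\rho\delta}{28},\qquad K:=\Big\lceil\frac{16}{\kappa\delta}\Big\rceil .
\]
Call a forecast $v$ \emph{heavy} if $v>1-\kappa$ and \emph{light} otherwise, and write $\one_H$ and $\one_L$ for the two indicators. For fixed $(\theta,c)$, let $\E_T$ and $\E_E$ denote expectation over $x\sim D^T$ and $x\sim D^E$, respectively, and over $v=p(\theta,x)$.

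\emph{The learner.} In one \emph{trial}, $\B_p$ does one of the following, each with probability $1/2$.
\begin{enumerate}[(1)]
\item It draws $x\sim D^T$ and computes $v$. If $v$ is heavy, it accepts $(x,0)$ with probability $\kappa$.
\item It takes a new training example $(x,c(x))$ and computes $v$. If $v$ is light, it accepts the example with probability $\kappa v/(1-v)\leq1$.
\end{enumerate}
To produce a synthetic example, it runs trials until one accepts, and uses a fixed default example after $n$ failures. Let $\nu$ be the distribution of the result when the supply of training examples is unlimited. The learner $\B_p$ runs $\A$ on $S$ synthetic examples. If its $KS$ training examples run out, it outputs $0$.

A trial accepts each example with probability $\kappa/2$ times its mass under the measure $\tilde\nu$ defined by
\begin{equation}
\tilde\nu(\Phi):=\E_T[\one_H\,\Phi(x,0)]+\E_E\Big[\one_L\,\frac v{1-v}\,\Phi(x,c(x))\Big].
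\end{equation}
We compare this measure with $\mu_0:=D^T[f]$, where $f(x):=c(x)\,\PP(v\text{ is light}\mid x)$. That is,
\begin{equation}
\mu_0(\Phi)=\E_T[\one_H\,\Phi(x,0)]+\E_T[\one_L\,\Phi(x,c(x))].
\end{equation}

\emph{The test.} Let $W(\T)$ draw $x\sim D^E$ and output $\one\{\A(\theta,x,\T)\neq c(x)\}$. From $(\theta,c)$ one can efficiently construct $W$ and samplers for $\mu_0$ and $\nu$. The test $d_p$ first runs Lemma \ref{lem:hardcore} on them to obtain $F$. Consider the following three functions of $(x,v)$, all with values in $[0,1]$:
\[
g_1:=\one_H,\qquad g_2:=\frac{\kappa\,\one_L}{1-v},\qquad g_3:=g_2\cdot F(x,c(x)),
\]
where $g_2=0$ on heavy forecasts. Put
\[
\Delta(g):=\E_T[(1-v)g]-\E_E[vg],\qquad\Gamma:=|\Delta(g_1)|+|\Delta(g_2)|+|\Delta(g_3)| .
\]
The test chooses $j\in\{1,2,3\}$ uniformly. Using fresh draws, it estimates $\Delta(g_j)$ to within $1/n$, except with probability $1/n$. It outputs $s\,g_j(x,v)$, where $s\in\{-1,1\}$ is the sign of the estimate. Since $|\Delta(g_j)|\leq1$,
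\begin{equation}
\corr_n(d_p,p)=\tfrac12\,\E[s\,\Delta(g_j)]\geq\tfrac16\,\E[\Gamma]-\tfrac2n .
\end{equation}

\emph{The analysis.} Suppose that $\corr_n(d_p,p)\leq\alpha$ and $n\geq12/\alpha$. Then $\E[\Gamma]\leq7\alpha$, so $\PP(\Gamma>\rho)\leq\delta/4$. Call $(\theta,c)$ \emph{good} if, for some output $F$, we have $\Gamma\leq\rho$ and some $\mu$ satisfies \eqref{eq:hardcore}. The pair is good with probability at least $1-\delta/4-1/n$. Fix a good pair, together with such $F$ and $\mu$.

First, $|\Delta(g_1)|\leq\rho$ implies $(1-\kappa)\E_E[\one_H]\leq\kappa+\rho$. Therefore
\begin{equation}\label{eq:labels}
\E_{x\sim D^E}|f(x)-c(x)|\leq\E_E[\one_H]\leq\frac{\kappa+\rho}{1-\kappa}\leq\eta .
\end{equation}
Next, let $Z:=\tilde\nu(1)$. The definitions of $\mu_0$ and $\tilde\nu$ give
\[
1-Z=\frac{\Delta(g_2)}\kappa,\qquad\mu_0(F)-\tilde\nu(F)=\frac{\Delta(g_3)}\kappa,
\]
and both quantities are at most $\eta/16$ in absolute value. In particular, a trial accepts with probability at least $\kappa/4$, so $\nu$ is exponentially close to $\tilde\nu/Z$, uniformly over good pairs. As $|\tilde\nu(F)/Z-\tilde\nu(F)|\leq|1-Z|$, we obtain $\mu_0(F)-\nu(F)\leq\eta/8+o(1)$. By \eqref{eq:hardcore}, $\tv(\mu,D^T[f])\leq\eta$ for large $n$. Together with \eqref{eq:labels}, this shows that $\mu\in\mathcal N_\eta(\theta,c)$. Consequently,
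\[
r_\A(\theta,c,\nu)=\nu^S(W)\leq\mu^S(W)+\frac1n\leq\sup_{\mu'\in\mathcal N_\eta(\theta,c)}r_\A(\theta,c,\mu')+\frac1n .
\]
The expected number of trials is at most $4S/\kappa$, so the training examples run out with probability at most $\delta/4$. Averaging over $(\theta,c)$ gives
\[
\Rm_n(\B_p)\leq R_n^\eta(\A)+\frac\delta2+\frac2n,
\]
which proves the lemma for large $n$.
\end{proof}

\section{Proof of Lemma \ref{lem:encrypt}}\label{app:encrypt}

We need to amplify a weak scheme. Holenstein and Renner \cite{hr} prove this with much better constants. We include a proof, using their construction pattern of error correction followed by hashing, to make clear that it works on an arbitrary infinite set of lengths.

\begin{lemma}\label{lem:amplify}
For every $\alpha'>0$ there is $\beta'>0$ with the following property. Suppose that a scheme decrypts each bit correctly with probability at least $\frac12+\alpha'$ for all large $n$ in an infinite set $J$, and that every efficient algorithm has advantage at most $\beta'$ for all large $n\in J$. Then there is a public-key encryption on $J$.
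\end{lemma}

\begin{proof}
Fix a positive constant $\zeta<\min\{\xi/2,1/8\}$ small enough that
\begin{equation}\label{eq:zeta}
(1-3\zeta)\log_2(2-4\zeta)\geq1-\xi/2 .
\end{equation}
Encrypt the same bit under $k$ independent keys and decrypt by majority, where the odd constant $k$ makes the error at most $\zeta$. With $\beta':=\zeta/k$, a hybrid argument bounds the advantage of every efficient algorithm by $\zeta$ for all large $n\in J$. Call this the intermediate scheme.

Let $\Code:\{0,1\}^n\to\{0,1\}^N$. The final scheme has $N$ independent intermediate key pairs. To encrypt $m$, draw uniform strings $b,r\in\{0,1\}^N$ and $u\in\{0,1\}^n$, and output
\begin{equation}\label{eq:cipher}
\Enc_{pk_1}(b_1),\dots,\Enc_{pk_N}(b_N),\qquad b\oplus\Code(u),\qquad r,\qquad m\oplus\langle r,b\rangle .
\end{equation}
The $N$ decryption errors are independent, so there are at most $\xi N$ of them except with probability $2^{-\Omega(n)}$. In that case the receiver recovers $u$, then $b$, and then $m$.

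For security, let $E$ be an efficient algorithm that tries to guess a uniform $m$. Let $e$ denote an intermediate public key together with a ciphertext. Let $\nu$ be the distribution of $(e,y)$ when $y$ is a uniform bit and $e$ encrypts $y$, and let $\mu_0$ be the distribution when $e$ encrypts $0$ instead. Given $N$ pairs $(e_i,b_i)$, the circuit $W$ draws $m,r,u$, forms \eqref{eq:cipher} with the given keys and ciphertexts, and outputs $1$ if $E$ guesses $m$. The success probability of $E$ is $\nu^N(W)$.

Fix an integer $a\geq1$ and apply Lemma \ref{lem:hardcore} with $n^a$ in place of $n$. Since $F$ is generated efficiently, $\E[\mu_0(F)-\nu(F)]\leq\zeta$ for all large $n\in J$. Hence some output for which \eqref{eq:hardcore} holds has $\mu_0(F)-\nu(F)\leq(\zeta+n^{-a})/(1-n^{-a})$. For large $n\in J$, there is therefore a distribution $\mu$ with
\[
\tv(\mu,\mu_0)\leq2\zeta,\qquad\nu^N(W)\leq\mu^N(W)+n^{-a}.
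\]

Write $\mu=(1-2\zeta)\mu'+2\zeta\mu''$, where $\mu',\mu''$ are distributions and $(1-2\zeta)\mu'\leq\mu_0$ pointwise. Under $\mu'$, no function of $e$ guesses $y$ with probability above $1/(2-4\zeta)$. Except with probability $2^{-\Omega(n)}$, at least $(1-3\zeta)N$ of the $N$ pairs come from $\mu'$. Condition on any such set of positions. By \eqref{eq:zeta}, no function of $(e_1,\dots,e_N)$ then guesses $b$ with probability above $2^{-(1-\xi/2)N}$.

The string $b\oplus\Code(u)$ takes at most $2^N$ values, each with probability at most $2^{-n}$ given all the pairs. Revealing it thus multiplies the guessing probability by at most $2^{N-n}\leq2^{(1-\xi)N}$, which leaves it at most $2^{-\xi N/2}$. By the leftover hash lemma, $\mu^N(W)\leq\frac12+2^{-\Omega(n)}$. Since $a$ and $E$ were arbitrary, the final scheme is secure on $J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:encrypt}]
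Take $\beta'$ from Lemma \ref{lem:amplify} for $\alpha'=\alpha/4$, and fix a rational $\beta\in(0,\beta'/2]$. Following \cite{hnoss}, we choose a nearly optimal forecaster. Let
\[
L^*:=\inf_p\ \liminf_{n\in I}L_n(p).
\]
There is a forecaster $p$ for which $J:=\{n\in I:L_n(p)<L^*+\beta^2/2\}$ is infinite. Every forecaster $p'$ satisfies $L_n(p')\geq L^*-\beta^2/2>L_n(p)-\beta^2$ for all large $n\in J$. Applying \eqref{eq:step} with $\lambda=\beta$ to $t$ and to $-t$, we conclude that every public test $t$ satisfies
\begin{equation}\label{eq:public}
|\corr_n(t,p)|\leq\beta\qquad\text{for all large }n\in J .
\end{equation}

Let $d$ be the secret test that the hypothesis provides for this $p$, and define a scheme as follows.
\begin{enumerate}[(1)]
\item To generate keys, draw $(\theta,c)\sim\G$. The public key is $\theta$, and the secret key is $(\theta,c)$.
\item To encrypt $m$, draw $(b,x,v)$ as in the forecasting experiment, which requires only $\theta$. Draw a bit $r$ with $\E[(-1)^r\mid b,x,v]=b-v$, and output $(x,v,m\oplus r)$.
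\item To decrypt $(x,v,z)$, compute $d(\theta,c,x,v)$, draw a bit $s$ such that $(-1)^s$ has this mean, and output $z\oplus s$.
\end{enumerate}
For either message, decryption is correct with probability
\[
\PP(r=s)=\frac{1+\corr_n(d,p)}2>\frac12+\frac\alpha2
\]
for all large $n\in J$. Given an efficient algorithm $E$ with Boolean output, let $t(\theta,x,v):=E(\theta,x,v,0)-E(\theta,x,v,1)$. This is a public test, and the advantage of $E$ is
\[
\big|\E[(-1)^r\,t(\theta,x,v)]\big|=|\corr_n(t,p)| .
\]
By \eqref{eq:public}, this is at most $\beta$ for all large $n\in J$. Lemma \ref{lem:amplify} now gives a public-key encryption on $J$.
\end{proof}

\end{appendices}

\end{document}
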